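\documentclass[runningheads]{llncs}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[all]{xy}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\orig}{\mathrm{orig}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\lean}{\mathrm{lean}}
\newcommand{\ue}{\mathrm{ue}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\texorpdfstring{Nested Knowledge vs. Atomic Argumentation\\\sf\large A Full Duality via an Amended Generation}{Nested Knowledge vs. Atomic Argumentation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nested Knowledge vs. Atomic Argumentation}
\institute{}

\maketitle

\begin{abstract}
Wang and Fujieda generate an argument Kripke model from an epistemic one and back again, and prove that this round trip preserves the formulae whose knowledge operators apply only to literals. We remove this restriction by amending the first generation, while keeping both types of models and the second generation unchanged. For every model with at least two worlds, under their convention that all propositions hold at the current world, our round trip is an isomorphism. It therefore preserves nested, common and distributed knowledge at every world. We also prove that an amendment is necessary. Up to equivalence under the same convention, their formulae are exactly those which any method can recover from their argument model, and adding an attack relation for every formula, as they suggest, makes their round trip preserve exactly the formulae of modal depth at most one. Finally, their unamended round trip recovers all epistemic formulae, up to a substitution, when it is run on an enlarged model with auxiliary propositions. For $n$ worlds and a fixed number $k$ of agents, $k\log_2n+O(1)$ of these suffice, which is optimal in the worst case for two and three agents.

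\keywords{epistemic logic \and argumentation theory \and Kripke model \and ultrafilter \and common knowledge}
\end{abstract}

\section{Introduction}\label{sec.int}

A photograph and a hologram may record the same scene, but only the hologram lets us reconstruct its depth. Something similar can be asked of a debate, regarded as a record of what the debaters know. Argumentation theory describes which arguments attack which \cite{Dung95}. Epistemic logic describes knowledge of facts, knowledge of others' knowledge, and so on to any depth \cite{Fagin95}. How much of this depth can be reconstructed from the arguments?

The two fields have been connected in several ways. Attack graphs can be read as Kripke frames \cite{Grossi10}, epistemic models can describe uncertainty about a debate \cite{Schwarzentruber12,Proietti21}, and beliefs can be defined from attacks between sets of worlds \cite{Shi17}. The work closest to ours is that of Wang and Fujieda \cite{Wang22}, who generate each type of model from the other. Their duality theorem says that the round trip preserves, at the current world, Boolean combinations of formulae $p$, $\K_ip$ and $\K_i\neg p$. We know of no later strengthening. They attribute the restriction to attacks being labelled by atomic propositions, and suggest that richer attack relations would remove it \cite[Sections 6 and 7.2]{Wang22}.

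In this paper we show that richer labels are neither necessary nor sufficient. Throughout we keep the convention of \cite{Wang22} that every proposition holds at the current world. Our main result, Theorem~\ref{the.dua}, amends the generation of arguments so that the round trip returns an isomorphic copy of any model with at least two worlds, finite or infinite. Attacks still carry atomic labels, agents still utter only what they know, and the generation of worlds is exactly that of \cite{Wang22}. The table compares the formulae preserved in all models under consideration. Its first two rows are exact, up to equivalence under the convention.
\begin{center}
\begin{tabular}{l|l|l}
Generation of arguments & Preserved formulae & Result\\\hline
original, atomic labels & knowledge of literals & \cite{Wang22}; exact by Theorem~\ref{the.flat}\\
original, all formulae as labels & modal depth at most one & Theorem~\ref{the.one}\\
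amended, atomic labels & all, at every world & Theorem~\ref{the.dua}
\end{tabular}
\end{center}

Section~\ref{sec.pre} fixes notation, and Sections~\ref{sec.k2a} and \ref{sec.a2k} present the two directions of generation. Section~\ref{sec.exa} works through an example. Section~\ref{sec.dua} proves the full duality, after which Section~\ref{sec.lim} determines the limits of the original generation. Section~\ref{sec.dis} treats auxiliary propositions and the opposite round trip, and Section~\ref{sec.con} concludes.

\section{Preliminaries}\label{sec.pre}

The sets $P$ of propositions and $I$ of agents are nonempty and may be infinite. The next two definitions come from \cite{Wang22}.

\begin{definition}[Kripke Models]
An epistemic Kripke model $\M=(S,E,F)$ consists of a nonempty set $S$ of worlds, an equivalence relation $E(i)$ on $S$ for each $i\in I$, and a set $F(p)\subseteq S$ for each $p\in P$.

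An argument Kripke model $\N=(\W,A,G)$ consists of a nonempty set $\W$ of arguments, an irreflexive relation $A(p)$ on $\W$ for each $p\in P$, and a set $G(i)\subseteq\W$ of arguments available to each $i\in I$.
\end{definition}

\begin{remark}
When $(U,V)\in A(p)$, the attacker is $V$ and the target is $U$. We then say that $V$ attacks $U$ on $p$. To discuss richer attack relations we shall sometimes allow a relation $A(\gamma)$ for each $\gamma$ in a set of \textit{labels} $\Gamma\supseteq P$. By default $\Gamma=P$.
\end{remark}

\begin{definition}[Languages and Semantics]
Epistemic formulae $\phi$ and argument formulae $\xi$ are given by
\begin{align*}
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi & & \xi::=i\mid\neg\xi\mid(\xi\land\xi)\mid\A_p\xi
\end{align*}
The atoms $p$ and $i$ hold on $F(p)$ and $G(i)$, and $\K_i$ and $\A_p$ are the box modalities of $E(i)$ and $A(p)$.
\end{definition}

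We write $\|\phi\|$ for the set of worlds satisfying $\phi$, and $[t]_i$ for the \textit{$i$-class} of $t$, that is, its $E(i)$-equivalence class. An epistemic formula is \textit{flat} if its modalities apply only to literals. A pointed model $(\M,s)$ is \textit{normal} if $s\in F(p)$ for all $p\in P$. As noted in \cite{Wang22}, normality can always be arranged by exchanging some propositions with their negations.

\begin{definition}[Evident Set]
A set $X\subseteq S$ is $i$-evident if it is a union of $i$-classes.
\end{definition}

These are the events which agent $i$ knows whenever they occur. They are familiar from the theory of common knowledge \cite{Aumann76,Monderer89}, and they form a Boolean algebra of sets.

We use three standard facts: bisimilar worlds satisfy the same formulae \cite{Blackburn01}; every satisfiable epistemic formula has a finite epistemic model \cite{Fagin95}; and with only one agent, every epistemic formula is equivalent to one of modal depth at most one \cite{Hughes96}.

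\section{From Knowledge to Argumentation}\label{sec.k2a}

Let $(\M,s)$ be normal, where $\M=(S,E,F)$. An argument will be a nonempty set of worlds, read as the claim that the current world is among them. We first recall the generation of \cite{Wang22}, in a form which allows additional labels.

Suppose that each label $\gamma\in\Gamma$ comes with a set $X_\gamma\subseteq S$, where $X_p=F(p)$ for $p\in P$. Call $X_\gamma$ and $S\setminus X_\gamma$ the \textit{sides} of $\gamma$. We say that $V$ \textit{rebuts} $U$ on $\gamma$ if some side of $\gamma$ includes $V$ but does not include $U$. This is the medium attack of \cite{Wang22}.

\begin{definition}[Original Generation]\label{def.orig}
The arguments of $\N_\Gamma$ are all nonempty subsets of $S$. Argument $V$ attacks $U$ on $\gamma$ iff it rebuts $U$ on $\gamma$, and $G(i)=\{U\mid[s]_i\subseteq U\}$. For $\Gamma=P$ we write $\N_\orig$.
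\end{definition}

Two kinds of information are lost in $\N_\orig$. Firstly, availability refers only to the current $i$-class, whereas nested knowledge depends on the other classes too. To retain them, we let an agent utter only those true claims which he could not have failed to know. This relies on the classical fact that an S5 modality is determined by its evident sets \cite{Halmos55}.

Secondly, rebuttal cannot tell apart two sets on which the same literals hold throughout. So we also let $V$ attack $U$ on $p$ by eliminating a counterexample to $p$ which $U$ leaves open, a reading borrowed from Lewis's account of knowledge \cite{Lewis96}. The worlds in
$$Z=\bigcap_{p\in P}F(p),$$
which include $s$, are counterexamples to nothing and need a separate clause.

\begin{definition}[Amended Generation]\label{def.new}
The full model $\N_\full$ and the lean model $\N_\lean$ have the respective sets of arguments
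\begin{align*}
\W_\full&=\{U\subseteq S\mid U\neq\emptyset\},\\
\W_\lean&=\big\{\{t\},\ \{s,t\},\ [s]_i\cup[t]_i\ \big|\ t\in S,\ i\in I\big\}.
\end{align*}
In both models, $G(i)$ consists of the $i$-evident arguments containing $s$, and $V$ attacks $U$ on $p\in P$ iff at least one of the following holds:
\begin{enumerate}[(a)]
\item $V$ rebuts $U$ on $p$;
\item some $t\in U\setminus V$ lies outside $F(p)$;
\item $U=\{s,t\}$ for some $t\in Z\setminus V$, where $t=s$ is allowed.
\end{enumerate}
\end{definition}

Each clause implies $U\nsubseteq V$, so the attack relations are irreflexive.

\begin{remark}
Every original attack between the arguments present is retained. Every available argument includes $[s]_i$, so agents remain honest. Attacks do not depend on $E$, and availability does not depend on $F$. Unlike rebuttal, however, clause (c) depends on the current world. In the finite case $\N_\lean$ has at most $(|I|+2)|S|$ arguments, whereas $\N_\orig$ has $2^{|S|}-1$.
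\end{remark}

\section{From Argumentation to Knowledge}\label{sec.a2k}

In this direction we use the definitions of \cite{Wang22}. Let $\N=(\W,A,G)$ be any argument Kripke model.

\begin{definition}[Preorder and Ultrafilter]
Put $U\leq V$ iff, for every label $\gamma$, each argument attacked by $V$ on $\gamma$ is attacked by $U$ on $\gamma$. A filter is a nonempty upward closed set of arguments in which any two members have a common lower bound. An ultrafilter is a filter other than $\W$ which is properly included in no filter. The model is nontrivial if it has an ultrafilter.
\end{definition}

We say \textit{set ultrafilter} for an ultrafilter of subsets of $S$ in the usual sense.

\begin{definition}[Generated Epistemic Kripke Model]\label{def.a2k}
For nontrivial $\N$ and a current argument $W$, the model $\M_g(\N,W)=(S',E',F')$ has the ultrafilters as its worlds, and
\begin{align*}
(\U,\V)\in E'(i)&\iff\U\cap G(i)=\V\cap G(i),\\
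\U\in F'(p)&\iff\exists U\in\U\ \forall V\in\U\ \big(V\leq U\to(V,W)\notin A(p)\big).
\end{align*}
\end{definition}

Write ${\uparrow}U=\{V\mid U\leq V\}$, and call $U$ \textit{minimal} if $V\leq U$ always implies $U\leq V$.

\begin{lemma}\label{lem.fil}
$\N$ is nontrivial iff some two arguments have no common lower bound. In that case every argument belongs to an ultrafilter, and ${\uparrow}U$ is an ultrafilter for each minimal $U$.
\end{lemma}
\begin{proof}
If any two arguments have a common lower bound, then $\W$ is a filter and there is no ultrafilter. Otherwise all filters differ from $\W$, and Zorn's lemma extends each ${\uparrow}U$ to an ultrafilter. Suppose $U$ is minimal and a filter contains both $U$ and $V$. A common lower bound $Y$ satisfies $U\leq Y\leq V$, so $V\in{\uparrow}U$.\qed
\end{proof}

\begin{proposition}\label{pro.range}
Every $\M_g(\N,W)$ has at least two worlds, and has a world satisfying all propositions.
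\end{proposition}
\begin{proof}
Two arguments without a common lower bound lie in different ultrafilters. Next take an ultrafilter $\U$ containing $W$. If $V\leq W$ and $W$ attacked $V$, then $V$ would attack itself. So $U=W$ witnesses $\U\in F'(p)$ for every $p$.\qed
\end{proof}

Applying Definition~\ref{def.a2k}, with current argument $\{s\}$, to $\N_\orig$, $\N_\Gamma$, $\N_\full$ and $\N_\lean$ gives models which we call $\M_\orig$, $\M_\Gamma$, $\M_\full$ and $\M_\lean$. In each case we put $\tau(t)={\uparrow}\{t\}$. The theorem of Wang and Fujieda \cite[Theorem 1]{Wang22} now reads as follows: if $(\M,s)$ is normal and $\N_\orig$ is nontrivial, then
$$\M,s\vDash\phi\iff\M_\orig,\tau(s)\vDash\phi\qquad\text{for every flat }\phi.$$

\section{A Practical Example: An Unacknowledged Message}\label{sec.exa}

Our example is the first round of the coordinated attack problem \cite{Halpern90}.

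\begin{example}\label{exa.msg}
Bob finds out whether a meeting has been moved ($p$), and if so he sends Alice a message, which may get lost. At the current world $s$ the message has arrived. At $t$ it was lost, and at $u$ the meeting has not been moved. Omitting loops, the model is
$$\xymatrix@C=55pt{s:p\ar@{.}[r]|{E(b)} & t:p\ar@{.}[r]|{E(a)} & u:\neg p}$$
Both agents know of the change, but Bob cannot be sure that Alice does. That is, $s$ satisfies
$$\chi=\K_ap\land\K_bp\land\neg\K_b\K_ap.$$
\end{example}

The original round trip merges $s$ with $t$ and makes $p$ common knowledge, so Bob loses his reason to ask for an acknowledgement. The lean model instead has the following six arguments, with $Z=\{s,t\}$.
\begin{center}
\begin{tabular}{c|l|c}
Argument & Its targets on $p$ & Available to\\\hline
$\{s\}$ & $\{u\},\{s,t\},\{s,u\},S$ & $a$\\
$\{t\}$ & $\{s\},\{u\},\{s,u\},S$ & nobody\\
$\{u\}$ & $\{s\},\{t\},\{s,t\},\{s,u\},S$ & nobody\\
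$\{s,t\}$ & $\{u\},\{s,u\},S$ & $b$\\
$\{s,u\}$ & $\{s,t\}$ & nobody\\
$S$ & none & $a,b$
\end{tabular}
\end{center}
Comparing targets shows that $\leq$ is inclusion, so the ultrafilters are $\tau(s)$, $\tau(t)$ and $\tau(u)$. Alice's argument $\{s\}$, ``the message has arrived'', separates $\tau(s)$ from the other two. Bob's argument $\{s,t\}$, ``the meeting has been moved'', separates $\tau(u)$ from the other two. The only singleton attacked by the current argument $\{s\}$ is $\{u\}$, so $p$ fails only at $\tau(u)$. The whole model has been recovered.

\section{Knowledge vs. Argumentation: The Full Duality}\label{sec.dua}

Let $(\M,s)$ be normal with $|S|\geq2$. We begin by showing that strength of attack now coincides with logical strength.

\begin{lemma}\label{lem.ord}
In both $\N_\full$ and $\N_\lean$, $U\leq V$ iff $U\subseteq V$.
\end{lemma}
\begin{proof}
Each of (a), (b) and (c) remains true when the attacker is replaced by a nonempty subset. Hence $U\subseteq V$ implies $U\leq V$.

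Conversely, let $t\in U\setminus V$. We find an attack made by $V$ but not by $U$. If $t\notin Z$, choose $p$ with $t\notin F(p)$. Then $V$ attacks $\{t\}$ on $p$ by (b), while $U$ does not, since $\{t\}\subseteq U$.

If $t\in Z$, choose any $p$. Then $V$ attacks $\{s,t\}$ on $p$ by (c). Consider $U$ as an attacker of $\{s,t\}$. Clause (a) fails, since a side including $U$ contains $t$, so it is $F(p)$ and includes $\{s,t\}$. Clause (b) fails since $\{s,t\}\subseteq F(p)$. Clause (c) fails since $\{s,t\}=\{s,t'\}$ forces $t'=t\in U$.\qed
\end{proof}

Distinct singletons thus have no common lower bound. By Lemma~\ref{lem.fil} both models are nontrivial, and the sets $\tau(t)=\{U\mid t\in U\}$ are pairwise distinct ultrafilters. Since $s\in F(p)$, Definition~\ref{def.new} also gives
\begin{equation}\label{equ.val}
(V,\{s\})\in A(p)\iff V\nsubseteq F(p)\ \text{ or }\ V=\{s,t\}\text{ for some }t\in Z\setminus\{s\}.
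\end{equation}

\begin{lemma}\label{lem.lean}
The map $\tau$ is an isomorphism from $\M$ onto $\M_\lean$.
\end{lemma}
\begin{proof}
Let $\U$ be an ultrafilter. If it contains a singleton $\{t\}$, then every member has a common lower bound with $\{t\}$, so $\U\subseteq\tau(t)$. Otherwise $\U\subseteq\tau(s)$, because every lean argument other than a singleton contains $s$. By maximality the inclusion is an equality in either case. So $\tau$ is a bijection.

The least member of $\tau(t)$ is $\{t\}$. Hence $\tau(t)\in F'(p)$ iff $(\{t\},\{s\})\notin A(p)$, which by (\ref{equ.val}) means $t\in F(p)$.

If $(t,u)\in E(i)$, no $i$-evident set separates $t$ from $u$, so $(\tau(t),\tau(u))\in E'(i)$. If $(t,u)\notin E(i)$, at least one of the two worlds lies outside $[s]_i$, say $u$. Then $[s]_i\cup[t]_i\in G(i)$ contains $t$ but not $u$, so $(\tau(t),\tau(u))\notin E'(i)$.\qed
\end{proof}

For $\N_\full$ we need the classical ultrafilter extension \cite[Section 2.5]{Blackburn01}, in the following form. For any epistemic model $\M$, let $\ue\,\M$ have the set ultrafilters on $S$ as worlds. Let $p$ hold at $\mu$ iff $F(p)\in\mu$, and let $\mu$ and $\nu$ be $i$-related iff they contain the same $i$-evident sets. We include the standard proof of its truth lemma.

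\begin{lemma}\label{lem.ue}
$\ue\,\M,\mu\vDash\phi$ iff $\|\phi\|\in\mu$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, where only the modal step needs attention. The set $\|\K_i\phi\|$ is $i$-evident and included in $\|\phi\|$. So if it belongs to $\mu$, every $i$-related $\nu$ contains $\|\phi\|$.

Otherwise each $i$-evident $X\in\mu$ meets $\|\neg\K_i\phi\|$, and hence meets $\|\neg\phi\|$. These sets $X$ are closed under finite intersections, so some set ultrafilter $\nu$ contains all of them together with $\|\neg\phi\|$. As $i$-evident sets are closed under complement, $\nu$ is $i$-related to $\mu$.\qed
\end{proof}

\begin{lemma}\label{lem.full}
$\M_\full=\ue\,\M$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.ord} the worlds of $\M_\full$ are the set ultrafilters. Every member of $G(i)$ is $i$-evident, and every $i$-evident set or its complement belongs to $G(i)$. So the relations agree.

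If $F(p)\in\mu$, then one of $\{s\}$ and $F(p)\setminus\{s\}$ belongs to $\mu$. By (\ref{equ.val}), $\{s\}$ attacks no subset of that member on $p$, so $\mu\in F'(p)$. If $F(p)\notin\mu$, no member of $\mu$ is included in $F(p)$. Then $\{s\}$ attacks every member on $p$, so $\mu\notin F'(p)$.\qed
\end{proof}

These lemmata give our main result.

\begin{theorem}[Full Duality Theorem]\label{the.dua}
Let $(\M,s)$ be a normal pointed model with at least two worlds. For every epistemic formula $\phi$ and every world $t$,
$$\M,t\vDash\phi\iff\M_\lean,\tau(t)\vDash\phi\iff\M_\full,\tau(t)\vDash\phi.$$
Moreover, $\tau$ is an isomorphism onto $\M_\lean$, and it is an isomorphism onto $\M_\full$ when $\M$ is finite.
\end{theorem}
\begin{proof}
The claims about $\M_\lean$ follow from Lemma~\ref{lem.lean}. The claim about truth in $\M_\full$ follows from Lemmata~\ref{lem.ue} and \ref{lem.full}, since $\|\phi\|\in\tau(t)$ iff $t\in\|\phi\|$. On a finite set every set ultrafilter is principal, and two worlds lie in the same $i$-evident sets iff they are $E(i)$-related. This gives the last claim.\qed
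\end{proof}

Being an isomorphism, the lean round trip also preserves formulae with common knowledge, distributed knowledge or public announcements, even in infinite models. Together with Proposition~\ref{pro.range}, it shows that no generation of arguments could recover a larger class of models up to isomorphism:

\begin{corollary}
An epistemic Kripke model is isomorphic to some $\M_g(\N,W)$ iff it has at least two worlds and some world satisfies all propositions.
\end{corollary}

\section{The Original Generation: Exact Limits}\label{sec.lim}

We now show that Definition~\ref{def.orig} had to be amended. Let $(\M,s)$ be normal and consider $\N_\Gamma$. The \textit{hull} $h(U)$ is the intersection of all sides including $U$. For a set ultrafilter $\mu$, let $\hat\mu$ be the set of arguments $U$ with $h(U)\in\mu$.

\begin{lemma}\label{lem.hull}
In $\N_\Gamma$ we have $U\leq V$ iff $U\subseteq h(V)$, and the model is nontrivial iff some side separates two worlds. In the nontrivial case:
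\begin{enumerate}
\item Each $\hat\mu$ is a filter, and every filter is included in some $\hat\mu$. In particular every ultrafilter has this form.
\item Each $\tau(t)$ is an ultrafilter, and equals $\hat\mu$ for $\mu$ principal at $t$.
\item If $\hat\mu$ is an ultrafilter, then $\hat\mu\in F'(p)$ iff $F(p)\in\mu$.
\item $\tau(t)=\tau(u)$ iff no side separates $t$ from $u$. Also, $(\tau(t),\tau(u))\in E'(i)$ iff no side including $[s]_i$ separates them.
\item If there are finitely many sides, then $\tau$ is onto.
\end{enumerate}
\end{lemma}
\begin{proof}
If $U\subseteq h(V)$, each side including $V$ includes $U$, so $U\leq V$. Otherwise $V$ rebuts $U$ while $U$ does not rebut itself, so $U\nleq V$. If a side and its complement are nonempty, they have no common lower bound. If there is no such side, all hulls equal $S$. Lemma~\ref{lem.fil} now gives the criterion for nontriviality.

1. The set $\hat\mu$ contains $S$ and is upward closed. For $U,V\in\hat\mu$, the set $h(U)\cap h(V)$ is a common lower bound in $\hat\mu$. The hulls of the members of any filter have the finite intersection property, so some $\mu$ contains them all.

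2. Every nonempty subset of $h(\{t\})$ has hull $h(\{t\})$. So $\{t\}$ is minimal and Lemma~\ref{lem.fil} applies. Also $\tau(t)=\{U\mid t\in h(U)\}$.

3. The argument $\{s\}$ fails to attack $V$ on $p$ iff $V\subseteq F(p)$, that is, iff $V\leq F(p)$. Hence $\hat\mu\in F'(p)$ iff $F(p)\in\hat\mu$, and $F(p)$ is its own hull.

4. Each nonempty side is its own hull, and each hull is an intersection of sides. This gives the first claim. For the second, the sides including $[s]_i$ belong to $G(i)$, and the hull of any member of $G(i)$ is an intersection of such sides.

5. The sides cut $S$ into finitely many blocks, and any $\mu$ contains one of them. Hulls are unions of blocks, so $\hat\mu=\tau(t)$ for $t$ in that block.\qed
\end{proof}

Neither of our two amendments would suffice alone.

\begin{proposition}\label{pro.both}
Take $(\M,s)$ and $\chi$ from Example~\ref{exa.msg}. Let $\N$ be a nontrivial argument Kripke model on the nonempty subsets of $S$ which has either
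\begin{enumerate}
\item the original availability, with arbitrary labels and attack relations; or
\item the attack relation of $\N_\orig$, with arbitrary availability.
\end{enumerate}
Then $\chi$ is false at every world of $\M_g(\N,\{s\})$.
\end{proposition}
\begin{proof}
In the first case $[s]_a\subseteq[s]_b$ gives $G(b)\subseteq G(a)$, hence $E'(a)\subseteq E'(b)$. So $\K_bp\to\K_b\K_ap$ holds everywhere. In the second case, the worlds and the valuation do not depend on $G$, so by Lemma~\ref{lem.hull} exactly one world satisfies $p$. If $\K_bp$ holds there, its $b$-class is a singleton, and $\K_ap$ implies $\K_b\K_ap$.\qed
\end{proof}

One might instead keep $\N_\orig$ and look for a better way back to knowledge. Condition 2 below is necessary for any such method to recover $\phi$, provided that it uses only the attacks, the availability and the current argument.

\begin{theorem}[Limit of Atomic Rebuttal]\label{the.flat}
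Consider the normal pointed models whose $\N_\orig$ is nontrivial. For an epistemic formula $\phi$, the following are equivalent:
\begin{enumerate}
\item $\M,s\vDash\phi\iff\M_\orig,\tau(s)\vDash\phi$ for all such models.
\item Any two finite such models with isomorphic pointed argument models $(\N_\orig,\{s\})$ agree on $\phi$.
\item Over normal pointed models, $\phi$ is equivalent to a flat formula.
\end{enumerate}
\end{theorem}
\begin{proof}
The theorem of Wang and Fujieda gives $3\Rightarrow1$, since $(\M_\orig,\tau(s))$ is again normal. Definition~\ref{def.a2k} respects isomorphisms, which gives $1\Rightarrow2$.

Suppose 3 fails. Take finite nonempty $P_0\subseteq P$ and $I_0\subseteq I$ containing the symbols of $\phi$. Then two normal pointed models $(\M_1,s_1)$ and $(\M_2,s_2)$ disagree on $\phi$ but agree on all $\K_ip$ with $i\in I_0$ and $p\in P_0$. Indeed, $\phi$ would otherwise be equivalent to a Boolean combination of these formulae. By the finite model property we may take both models finite, with the propositions outside $P_0$ true everywhere and the relations outside $I_0$ equal to the identity. Negative literals are never known at a normal point, so every agent knows the same literals at $s_1$ as at $s_2$.

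Give $S_1\times S_2$ the componentwise relations. Let $\M$ be the disjoint union of two copies of this frame and one world falsifying all propositions, where copy $e\in\{1,2\}$ takes its valuation from coordinate $e$. The extra world ensures nontriviality. Let $r_e$ be the point $(s_1,s_2)$ of copy $e$. Projection from that copy to $\M_e$ is a bisimulation, by reflexivity in the other coordinate. So $r_1$ and $r_2$ are normal, disagree on $\phi$, and agree on knowledge of literals. For each $J\subseteq I$, the size of
$$B_e(J)=\bigcup_{i\in J}[r_e]_i$$
does not depend on $e$.

We claim that $r_1$ and $r_2$ generate isomorphic pointed argument models. The \textit{$e$-profile} of a nonempty set $U$ is the pair consisting of the set of literals true throughout $U$ and the set of agents $i$ with $[r_e]_i\subseteq U$. Profiles determine attacks and availability. For a set $L$ of literals, let $\|L\|$ be the set of worlds of $\M$ satisfying all of them. The number of arguments whose $e$-profile includes $(L,J)$ componentwise is
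$$\begin{cases}
2^{|\,\|L\|\,|}-1 & \text{if }J=\emptyset,\\
2^{|\,\|L\|\,|-|B_e(J)|} & \text{if }J\neq\emptyset\text{ and }B_e(J)\subseteq\|L\|,\\
0 & \text{otherwise.}
\end{cases}$$
The inclusion $B_e(J)\subseteq\|L\|$ says that each agent in $J$ knows each literal in $L$ at $r_e$. So this number does not depend on $e$.

Only finitely many pairs occur as a $1$-profile or a $2$-profile. By downward induction on inclusion among them, the number of arguments with any exact profile does not depend on $e$ either. Also, the $1$-profile of $\{r_1\}$ is the $2$-profile of $\{r_2\}$. Hence some bijection matches profiles and sends $\{r_1\}$ to $\{r_2\}$. It is an isomorphism, so 2 fails.\qed
\end{proof}

Next we examine the expansion suggested in \cite[Section 7.2]{Wang22}. The suggestion is informal, and we read it as adding a rebuttal relation for every formula while leaving the other definitions alone. Proposition~\ref{pro.both} already shows that no other choice of attack relations would give full duality with two agents.

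\begin{theorem}[Limit of Rebuttal on All Formulae]\label{the.one}
Let $\Gamma$ be the set of all epistemic formulae, with $X_\gamma=\|\gamma\|$. For an epistemic formula $\phi$, the following are equivalent:
\begin{enumerate}
\item $\M,s\vDash\phi\iff\M_\Gamma,\tau(s)\vDash\phi$ whenever $(\M,s)$ is normal and $\N_\Gamma$ is nontrivial.
\item Over normal pointed models, $\phi$ is equivalent to a formula of modal depth at most one.
\end{enumerate}
\end{theorem}
\begin{proof}
For $2\Rightarrow1$, note that $(\M_\Gamma,\tau(s))$ is normal, so it suffices to treat $\alpha$ and $\K_i\alpha$ for propositional $\alpha$. By Lemma~\ref{lem.hull} every world of $\M_\Gamma$ is some $\hat\mu$, and it satisfies $\alpha$ iff $\|\alpha\|\in\mu$. In particular $\tau$ preserves $\alpha$. Since $G(i)\subseteq\tau(s)$, the worlds $i$-related to $\tau(s)$ are those including $G(i)$. If $[s]_i\subseteq\|\alpha\|$, then $\|\alpha\|$ belongs to $G(i)$ and is its own hull, so all these worlds satisfy $\alpha$. If some $t\in[s]_i$ falsifies $\alpha$, then $\tau(t)$ includes $G(i)$ and falsifies $\alpha$.

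For $1\Rightarrow2$ we may assume $|I|\geq2$, since with one agent 2 always holds. Take finite sets $P_0$ and $I_0$ containing the symbols of $\phi$, with some $p\in P_0$ and $|I_0|\geq2$. Let $d\geq1$ bound the modal depth of $\phi$. For a normal $(\M,s)$, let $R_i$ be the set of $P_0$-valuations occurring in $[s]_i$. There are finitely many families $(R_i)_{i\in I_0}$, each described by a formula of depth one. So it suffices to show that this family determines the truth value of $\phi$. By the finite model property, it suffices to do so for finite $\M$.

\textit{Unravelling.} A \textit{path} is a sequence $(t_0,i_1,t_1,\dots,i_l,t_l)$ of length $l\leq d$, with $t_0=s$, $i_r\in I_0$, $i_r\neq i_{r+1}$ and $t_r\in[t_{r-1}]_{i_r}$. We allow $t_r=t_{r-1}$. Build a finite model $\M'$ on the paths, giving each the $P_0$-valuation of its last world. For $i\in I_0$, a path not ending in an $i$-step forms an $i$-class together with its extensions by one $i$-step. The root is $\rho=(s)$, and its extensions by one $i$-step are the \textit{$i$-children}.

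Choose distinct integers $m_i>d+1$ for $i\in I_0$. To each path $x$ of length $d$, with first agent $i$ and last agent $j$, attach a tail of new worlds $y_0,\dots,y_{m_i}$. To do so, pick $j'\in I_0\setminus\{j\}$ and make $\{x,y_0\},\{y_0,y_1\},\dots$ alternately $j'$-classes and $j$-classes. On a tail all propositions are true, except that $p$ is false at $y_0$. All remaining classes are singletons, and propositions outside $P_0$ are true everywhere.

For $l<d$ and $i\in I_0$, the $i$-class of a path of length $l$ consists of paths of length at most $l+1$, and taking last worlds maps it onto the corresponding class of $\M$. By induction on formulae, a path of length $l$ therefore agrees with its last world on formulae over $P_0,I_0$ of depth at most $d-l$. So $\rho$ agrees with $s$ on $\phi$. Moreover $(\M',\rho)$ is normal and $p$ separates two worlds, so by 1 it remains to evaluate $\phi$ at $\tau(\rho)$ in $\M'_\Gamma$.

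\textit{Separating the children.} Write $\Diamond\psi$ for $\bigvee_{i\in I_0}\neg\K_i\neg\psi$. The formula
$$\theta_m=\Diamond^m\neg p\land\neg\Diamond^{m-1}\neg p$$
says that the nearest world falsifying $p$ is exactly $m$ steps away. Every path is within $d+1$ steps of such a world. Hence, for $m>d+1$, $\theta_m$ holds exactly at the tail worlds of index $m$.

It follows that $\Diamond^{d+m_i}\theta_{m_i}$ holds at every $i$-child and fails at $\rho$. It also fails at every $j$-child with $m_j<m_i$, because any route from there to a tail world of index $m_i$ passes through $\rho$. So no child is modally equivalent to $\rho$ or to a child of another agent.

\textit{Computing the round trip.} As $\M'$ is finite, every union of modal equivalence classes is a side. By Lemma~\ref{lem.hull}, $\tau$ is onto and merges exactly the modally equivalent worlds. If $x$ is equivalent to no member of $[\rho]_i$, then the complement of its modal equivalence class is a side including $[\rho]_i$, so $\tau(x)$ is alone in its $i$-class. The other worlds of $\M'_\Gamma$ form the single $i$-class $\tau([\rho]_i)$.

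Thus the part of $\M'_\Gamma$ reachable from $\tau(\rho)$ by agents in $I_0$ is a star. The $i$-class of its centre contains further worlds whose $P_0$-valuations are exactly those in $R_i$, and each of these is alone in its class for every other agent in $I_0$. Two such stars with the same family $(R_i)$ are bisimilar over $P_0,I_0$: relate the centres, and relate other worlds when they have the same agent and valuation. So the family determines the truth value of $\phi$.\qed
\end{proof}

\section{Further Discussion}\label{sec.dis}

\subsection{Vocabulary Expanded}

The limits above concern a round trip which evaluates the given formula over the given propositions. Both original generations can be kept if we first enlarge the model and allow a substitution.

For finite $P$, Lemma~\ref{lem.hull} says that each agent in $\M_\orig$ observes exactly the propositions he knows at $s$. So $\M_\orig$ is a knowledge structure in the sense of \cite{Su09,vanBenthem18}. Those papers represent finite epistemic models by labelling classes with fresh observable propositions, and we borrow this idea. The additional difficulty here is that we cannot choose who observes what: whoever knows a proposition at the current world observes it everywhere.

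For a fresh proposition $z$, let $\phi^z$ result from $\phi$ by replacing each $p$ with $z\to p$.

\begin{theorem}[Duality with Auxiliary Propositions]\label{the.aux}
For every normal $(\M,s)$ there is a normal $(\M^\sharp,s^\sharp)$ over a larger set of propositions, whose original argument model is nontrivial, such that for all epistemic $\phi$ over $P$,
$$\M,s\vDash\phi\iff\M^\sharp_\orig,\tau(s^\sharp)\vDash\phi^z.$$
If $|S|=n$ and $|I|=k$ are finite, then $\M^\sharp$ can be taken finite, with $1+k(1+\lceil\log_2n\rceil)$ new propositions.
\end{theorem}
\begin{proof}
Give each agent a private coin. That is, take the worlds $S\times\{0,1\}^I$, and let $(t,c)$ and $(u,c')$ be $i$-related iff $(t,u)\in E(i)$ and $c_i=c'_i$. Let $(t,c)$ satisfy $z$ and the propositions true at $t$. Put $s^\sharp=(s,0)$, and let $e_i$ be the world obtained from $s^\sharp$ by flipping coin $i$. Add one more world $o$ to the class of $s^\sharp$ for every agent, with $z$ and all $p\in P$ false at $o$.

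The map $(t,c)\mapsto t$, $o\mapsto s$ sends each $i$-class onto an $i$-class, and $z\to p$ holds at a world iff $p$ holds at its image. Hence $\M,s\vDash\phi$ iff $\M^\sharp,s^\sharp\vDash\phi^z$.

Call a set \textit{blind} if it contains $s^\sharp$ but not $o$. Call it an \textit{$i$-signal} if it is $i$-evident and contains $s^\sharp$ but not $e_i$. The truth sets of $z$ and of all $p\in P$ are blind. Add a new proposition for every blind set and every signal, so that $s^\sharp$ remains normal. The argument model is nontrivial, as $z$ separates $s^\sharp$ from $o$. The class $[s^\sharp]_i$ contains $o$ and every $e_j$ with $j\neq i$. Therefore the sides including $[s^\sharp]_i$ are exactly the $i$-signals.

We show that $\mu\mapsto\hat\mu$ is an isomorphism from $\ue\,\M^\sharp$ onto $\M^\sharp_\orig$. A set containing exactly one of $s^\sharp$ and $o$ is a side, and a set containing neither is an intersection of two sides. For any $X\in\mu$, one of $X\cap\{o\}$ and $X\setminus\{o\}$ belongs to $\mu$, and this subset is thus its own hull. So $\hat\mu\subseteq\hat\nu$ implies $\mu=\nu$. By Lemma~\ref{lem.hull} the map is a bijection onto the ultrafilters and preserves the valuation.

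The hull of every member of $G(i)$ is an intersection of $i$-signals, so it is $i$-evident. Hence $\hat\mu$ and $\hat\nu$ are $i$-related whenever $\mu$ and $\nu$ are. Conversely, if $\hat\mu$ and $\hat\nu$ are $i$-related, then $\mu$ and $\nu$ contain the same $i$-signals. Put $C=[s^\sharp]_i$ and $D=[e_i]_i$. Every $i$-evident $X$ is a Boolean combination of three $i$-signals, namely $C$, the complement of $D$, and $(X\cup C)\setminus D$. So $\mu$ and $\nu$ are $i$-related. Lemma~\ref{lem.ue} now proves the first claim.

In the finite case agent $i$ has at most $2n$ classes. Give them distinct binary strings of length $1+\lceil\log_2n\rceil$, with all ones for $C$ and all zeros for $D$. Each position defines an $i$-signal, namely the union of the classes with a one there. Keep only $P$, $z$ and these signals. By Lemma~\ref{lem.hull}, $\tau$ is now onto, preserves the valuation, and both preserves and reflects each epistemic relation. Hence it preserves all formulae.\qed
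\end{proof}

\begin{proposition}\label{pro.low}
Let $P=\{p\}$, let $|I|=k\geq2$, and let $m\geq k$ be prime. There is a normal $(\M,s)$ with $2m$ worlds and the following property. Suppose $(\M',s')$ is normal over a finite set $Q$ of propositions, its original argument model is nontrivial, and some formula $\alpha$ over $Q$ satisfies
$$\M,s\vDash\phi\iff\M'_\orig,\tau(s')\vDash\phi[\alpha/p]$$
for all epistemic $\phi$ over $P$. Then
$$|Q|\geq\frac{k(k-1)}{\lfloor k^2/4\rfloor}\log_2m.$$
\end{proposition}
\begin{proof}
Let $I=\{0,\dots,k-1\}$ and $S=\mathbb{Z}_m\times\{0,1\}$. The $i$-classes are the pairs $\{(x,0),(x+i,1)\}$, and $p$ holds only at $s=(0,0)$. Any two distinct agents $i,j$ connect the whole model, since $i-j$ generates $\mathbb{Z}_m$. Each world $w$ is defined by a formula $\delta_w$. Indeed, $p$ defines $s$, and if $\delta_w$ defines $w$, then $\neg\delta_w\land\neg\K_i\neg\delta_w$ defines the other member of $[w]_i$.

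Fix $i\neq j$. Each $w$ is reachable from $s$ by steps of $i$ and $j$, and satisfies
$$\psi_w=\delta_w\land\bigwedge_{v\notin[w]_i}\K_i\neg\delta_v.$$
So $s$ satisfies $\psi_w$ prefixed by some string of diamonds of $i$ and $j$. Let $H$ be the set of worlds of $\M'_\orig$ reachable from $\tau(s')$ by such steps. By hypothesis, $H$ contains a world satisfying $\psi_w[\alpha/p]$ for each $w$. If $v\notin[w]_i$, the worlds so obtained for $v$ and $w$ are not $i$-related. Hence $H$ includes at least $m$ different $i$-classes.

Let $Q_i$ be the set of propositions known by $i$ at $s'$. By Lemma~\ref{lem.hull}, two worlds of $\M'_\orig$ are $i$-related iff they agree on $Q_i$. The propositions in $Q_i\cap Q_j$ are therefore constant on $H$, which gives $2^{|Q_i\setminus Q_j|}\geq m$. Take logarithms and sum over the $k(k-1)$ ordered pairs. A proposition known by $r$ agents is counted $r(k-r)\leq\lfloor k^2/4\rfloor$ times, and the bound follows.\qed
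\end{proof}

For $k=2$ and $k=3$ the coefficient equals $k$. On these models the number of propositions in Theorem~\ref{the.aux} is thus optimal up to an additive constant.

\subsection{Starting from Argumentation}

Wang and Fujieda expect a duality theorem for the opposite round trip under suitable assumptions, which they leave unspecified \cite[Section 6]{Wang22}. Theorem~\ref{the.dua} supplies one. If $(\N,W)$ is isomorphic to a nontrivial $(\N_\lean,\{s\})$, then the lean generation applied to $(\M_g(\N,W),{\uparrow}W)$ returns an isomorphic copy of $(\N,W)$. All argument formulae are then preserved. Some restriction on $\N$ is unavoidable, even for a single contingent formula.

\begin{proposition}
Suppose that the argument formulae $\xi$ and $\neg\xi$ are both satisfiable. Then some nontrivial $\N$ has minimal arguments $W_1,W_2$ which disagree on $\xi$, although $\M_g(\N,W_1)=\M_g(\N,W_2)$ and ${\uparrow}W_1={\uparrow}W_2$.
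\end{proposition}
\begin{proof}
Take the disjoint union of two models in which $U_1$ satisfies $\xi$ and $U_2$ satisfies $\neg\xi$. Add arguments $W_1,W_2,X,Y$, giving $W_e$ the availability of $U_e$ and, on each label, its attackers. On one fixed proposition, let $W_1$ and $W_2$ attack $X$, and let $X$ attack $Y$. The new arguments make no other attacks.

No old argument gains an attacker, so $W_e$ satisfies the same formulae as $U_e$. The only attackers of $X$ are $W_1$ and $W_2$, so both are minimal. Nothing attacks both $X$ and $Y$, so $W_1$ and $X$ have no common lower bound and $\N$ is nontrivial. Finally $W_1$ and $W_2$ have the same targets, which gives both equalities.\qed
\end{proof}

\section{Concluding Remarks}\label{sec.con}

Attacks on atomic propositions, together with the arguments honestly available to each agent, can carry all of a normal epistemic model with at least two worlds. The ultrafilter construction of Wang and Fujieda is already strong enough to extract this information. What limits their theorem is the generation of arguments, and we have identified exactly which formulae survive it, both with atomic labels and with a label for every formula.

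Two questions remain. Our duality recovers worlds through ultrafilters, and we do not know how much epistemic logic the argument language itself can express over the amended models. Also, for $k\geq4$ agents, Theorem~\ref{the.aux} and Proposition~\ref{pro.low} leave the coefficient of $\log_2n$ between $k(k-1)/\lfloor k^2/4\rfloor$ and $k$.

\end{document}
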